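# Path-following interior point algorithms with dimension-free asymptotic complexity: large neighborhoods in semidefinite optimization, and tame barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that the factor $\sqrt n$ in the complexity of path-following methods separates small neighborhoods from large ones as the precision $\epsilon$ tends to zero. For each $n\ge 8$ we give a semidefinite optimization problem of order $n$ on which every polygonal path contained in the small neighborhood needs $\Omega(\sqrt n\log\frac1\epsilon)$ segments. We then give an algorithm whose polygonal path is contained in the large neighborhood of Li and Terlaky and has $O(\log\frac1\epsilon)$ segments on every primal-dual strictly feasible problem. Its leading constant is independent of $n$ and can be taken arbitrarily close to the best such constant. Each iteration solves two Newton systems, except in a number of iterations that is bounded independently of the data and of $\epsilon$. That number may be exponential in the dimensions.

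The new search direction repeats an earlier step in the coordinates of the Cholesky factor of the Hessian, so it is defined for any self-concordant barrier. A recursive version keeps the usual polynomial bound. For problems with bounded level sets, it converges superlinearly whenever the barrier gradient is definable in an o-minimal structure. This includes the standard barriers of the hyperbolicity, power, exponential and quantum relative entropy cones. No strict complementarity, nondegeneracy or sharpness is assumed. Both algorithms use exact real arithmetic and start near the central path.

**Keywords:** interior point methods, large neighborhood, semidefinite optimization, self-concordant barrier, superlinear convergence, o-minimal structure.

## 1 Introduction

Nesterov and Nemirovskii [18] proved that a convex problem with a $\nu$-self-concordant barrier can be solved in $O(\sqrt\nu\log\frac1\epsilon)$ Newton steps. For semidefinite optimization (SDO) with matrices of order $n$, one has $\nu=n$. This bound was first obtained for Interior Point Methods (IPMs) that stay in a small neighborhood of the central path.

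Methods that use a large neighborhood are faster in practice, yet for a long time their bounds were worse. Peng, Roos and Terlaky [20] reduced the difference to a logarithmic factor. Ai and Zhang [1] removed it for monotone linear complementarity problems, and Li and Terlaky [11] removed it for SDO. These results show that large neighborhoods are as good as small ones. They do not show that large neighborhoods are better in the worst case, and they do not say whether $\sqrt n$ has to multiply $\log\frac1\epsilon$.

For linear optimization (LO), Deza, Nematollahi and Terlaky [6] used redundant constraints to force nearly $\sqrt n$ iterations. Allamigeon, Benchimol, Gaubert and Joswig [2] modeled a path-following method as a polygonal path contained in a neighborhood, and we adopt this model. In LO, however, no lower bound can grow indefinitely as $\epsilon\to0$. Allamigeon, Dadush, Loho, Natura and Végh [3] gave a small neighborhood method that reaches an exact solution in $O(2^nn^{1.5}\log n)$ iterations.

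Beyond LO, fast convergence as $\epsilon\to0$ has been proved under regularity assumptions. Luo, Sturm and Zhang [12] obtained superlinear convergence for SDO under strict complementarity. Nesterov and Tunçel [19] obtained it for barriers with negative curvature, under assumptions that include sharpness of the solution. For linear complementarity problems, failure of strict complementarity obstructs first-order methods [15], and higher-order methods can overcome this [21]. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [14] gave a superlinear method for SDO without strict complementarity. Their result requires an admissible ramification exponent, derivatives of at least that order, and a uniform regularity condition on the predictor.

In this paper, we use a simple predictor. We write a step along the central path in the coordinates given by the Cholesky factor of the Hessian, store it, and later repeat it in the new coordinates. In these coordinates the exact step has norm at most $4\nu$, however long it is. We call a barrier *tame* if its gradient is definable in an o-minimal structure. For a tame barrier, the bounded scaled step also has bounded variation, so a prediction of a given length can fail only a bounded number of times.

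Let $L=\log(2\nu\mu_0/\epsilon)$, where $\mu_0$ is the barrier parameter of a starting point near the central path. We prove the following results.

1. **Small neighborhoods keep the factor $\sqrt n$.** On an explicit SDO problem with two constraints, a polygonal path in the small neighborhood needs $\Omega(\sqrt n\log\frac1\epsilon)$ segments (Corollary 3.4).

2. **Large neighborhoods do not.** On every primal-dual strictly feasible SDO problem, Algorithm 1 produces a polygonal path with $O(L)$ segments in the neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$ of [11]. With $m$ constraints, it solves $O(\min\{\sqrt nL,\ L+m^4n^{2m+7}\})$ Newton systems. The infimum of the coefficients of $L$ in the number of segments that are achievable for all $n$ is exactly $1/(4\operatorname{artanh}\sqrt{1-\tau_1})$ (Theorem 5.8 and Corollary 5.9).

3. **Every tame barrier admits superlinear convergence.** Algorithm 2 does not confine its segments to a neighborhood. For a problem with bounded level sets and any barrier, it solves $O(\sqrt\nu\,(L+\log 2m\nu))$ Newton systems in dimension $m$. For a tame barrier it converges superlinearly, and it solves at most $300L/\log L$ systems once $L$ is large. If the structure is polynomially bounded, it solves $O(\log L)$ systems. The threshold on $L$ and the last implied constant are uniform over a tame family, such as all problems of given dimensions over a fixed cone with a fixed tame barrier (Theorem 5.10).

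The improvements are asymptotic in $\epsilon$. We do not improve the worst-case number of Newton systems for a fixed precision and growing dimensions. The separation concerns whole segments: the vertices of our path are close to the central path, and it is the segments between them that use the large neighborhood.

Several ingredients have precedents. Extrapolation along a barrier trajectory goes back to Fiacco and McCormick [8]. Graña Drummond and Peterzil [9] used o-minimality to prove convergence of central paths. Bézout's theorem was used to bound the curvature of the central path in [5], and its degree in SDO was studied in [4]. Repeating a constraint to push the path toward the boundary is the device of [6]. The convexity used in Proposition 3.2 is a matrix form of the one behind Nesterov's parabolic target space [17].

The paper is organized as follows. Section 2 states the problems and defines tameness. Section 3 compares the neighborhoods and proves the lower bounds. Section 4 presents the search direction and the algorithms. Section 5 contains the complexity analysis, and Section 6 concludes.

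### 1.1 Notations

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | real symmetric $n\times n$ matrices |
| $\succeq$, $\succ$ | positive semidefinite and positive definite orders |
| $\lambda_{\min}$, $\lambda_{\max}$ | smallest and largest eigenvalue |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |
| $M^+$ | positive part of $M\in\mathcal S^n$ |
| $M\oplus M'$ | block diagonal matrix with blocks $M$ and $M'$ |
| $\log$ | natural logarithm |

## 2 Semidefinite and Tame Optimization Problems

We consider the primal-dual pair

$$(\mathcal P)\quad \min\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(\mathcal D)\quad \max\Big\{b^Ty:\ S=S(y):=C-\sum_{i=1}^m y_iA_i\succeq0\Big\},$$

where $C,A_i\in\mathcal S^n$ and $b\neq0$. Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$. We always assume that the $A_i$ are linearly independent and that $\mathcal F^0\ne\emptyset$. On $\mathcal F^0$, the duality gap $\operatorname{Tr}(XS)=\operatorname{Tr}(CX)-b^Ty$ is an affine function. We put $\mu_g=\operatorname{Tr}(XS)/n$.

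Our algorithms apply to the more general problem

$$(\mathcal B)\quad c^*=\min\{c^Ty:\ y\in Q\}.$$

**Assumption A.** The set $Q\subset\mathbb R^m$ is closed and convex with nonempty interior, $c\ne0$, and the sets $\{y\in Q:c^Ty\le a\}$ are bounded. A $\nu$-self-concordant barrier $F$ for $Q$ is given, with $\nu\geq1$.

The Hessian $H(y)=\nabla^2F(y)$ is then positive definite. We write

$$H(y)=R(y)^TR(y),$$

where $R(y)$ is upper triangular with positive diagonal. The order of the variables is fixed throughout. The local norms are $\|d\|_y=\|R(y)d\|$ and $\|g\|_y^*=\|R(y)^{-T}g\|$.

For $\mu>0$, the central point $y(\mu)$ is the unique solution of

$$c/\mu+\nabla F(y)=0.\tag{2.1}$$

We use the proximity measure and the Newton step

$$\delta(z,\mu)=\|c/\mu+\nabla F(z)\|_z^*,\qquad \operatorname{Newt}(z,\mu)=z-H(z)^{-1}\big(c/\mu+\nabla F(z)\big),$$

with $\delta(z,\mu)=\infty$ outside the interior of $Q$. One *Newton system* consists of a membership test, an evaluation of $\nabla F$ and $H$ at one point, a Cholesky factorization, and $O(m^2)$ further operations.

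Problem $(\mathcal D)$ satisfies Assumption A with $c=-b$, $F(y)=-\log\det S(y)$ and $\nu=n$. A primal matrix is recovered in the standard way. Given $z$ and $\mu$, put

$$S=S(z),\qquad d=\operatorname{Newt}(z,\mu)-z,\qquad X=\mu\Big(S^{-1}+S^{-1}\sum_i d_iA_i\,S^{-1}\Big).\tag{2.2}$$

The Newton equation says that $\operatorname{Tr}(A_iX)=b_i$ for all $i$, and

$$\|S^{1/2}XS^{1/2}/\mu-I\|_F=\delta(z,\mu).\tag{2.3}$$

We now define tameness. The facts about o-minimal structures that we need are listed in Appendix B.

**Definition 2.1** *A family $(Q_\pi,F_\pi,c_\pi)$, $\pi\in\Pi\subset\mathbb R^k$, of problems satisfying Assumption A with the same $m$ and $\nu$ is **tame** if the set*

$$\{(\pi,\,c_\pi,\,y,\,\nabla F_\pi(y)):\ \pi\in\Pi,\ y\in\operatorname{int}Q_\pi\}$$

*is definable in an o-minimal structure on the real field. It is **polynomially tame** if this structure can be chosen polynomially bounded. A single problem is regarded as a family with one member.*

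Fix $m$ and a cone with a barrier $\Phi$ whose gradient is definable. All problems with $F(y)=\Phi(C-Ay)$ that satisfy Assumption A form one tame family, with parameter $(A,C,c)$. The standard cones are covered as follows.

- Linear, second-order, semidefinite and hyperbolic optimization [10] have rational barrier gradients, so they are polynomially tame.
- Power cones with fixed real exponents are polynomially tame.
- The standard barriers of the exponential, relative entropy and quantum relative entropy cones [7] are definable using the real exponential function, so they are tame. The matrix logarithm is definable through the spectral decomposition.

Finite products of these cones are tame as well.

## 3 Neighborhood

For $\beta,\gamma\in(0,1)$, the small neighborhood and the negative infinity neighborhood are

$$\mathcal N_F(\beta)=\{(X,y,S)\in\mathcal F^0:\|X^{1/2}SX^{1/2}-\mu_gI\|_F\le\beta\mu_g\},$$

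$$\mathcal N_\infty^-(1-\gamma)=\{(X,y,S)\in\mathcal F^0:\lambda_{\min}(XS)\ge\gamma\mu_g\}.$$

For $0<\tau_2<\tau_1<1$ and $\eta\ge1$, the large neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$ of [11] consists of the points of $\mathcal N_\infty^-(1-\tau_2)$ with

$$\big\|[\tau_1\mu_gI-X^{1/2}SX^{1/2}]^+\big\|_F\le\eta(\tau_1-\tau_2)\mu_g .$$

It contains $\mathcal N_\infty^-(1-\tau_1)$. A polygonal path *lies in* a neighborhood if every point of every segment belongs to it.

The upper and lower bounds are governed by the same two functions. For $\theta,\sigma\in(0,1)$, define

$$\psi(\theta)=\frac{4\sqrt\theta}{(1+\sqrt\theta)^2},\qquad \rho(\sigma)=4\operatorname{artanh}\sqrt{1-\sigma}.$$

**Lemma 3.1** *We have*

$$\min_{0\le\alpha\le1}\frac{(1-\alpha+\alpha\sqrt\theta)^2}{1-\alpha+\alpha\theta}=\psi(\theta).$$

*Moreover, $\psi(\theta)\ge\sigma$ if and only if $\log\frac1\theta\le\rho(\sigma)$, and likewise with strict inequalities.*

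**Proof.** Put $r=\sqrt\theta$ and $u=1-\alpha+\alpha r\in[r,1]$. The quotient equals $u^2/((1+r)u-r)$. Its minimum is attained at $u=2r/(1+r)$ and equals $\psi(\theta)$. The second claim follows from $1-\psi(\theta)=\tanh^2(\frac14\log\frac1\theta)$. ∎

First we show that long chords of the central path stay in a large neighborhood, whatever $n$ is.

**Proposition 3.2** *Let $(X^j,y^j,S^j)\in\mathcal F^0$ for $j=0,1$, and let $0\le\delta<1$. Suppose that all eigenvalues of $X^jS^j$ lie in $[(1-\delta)\theta^j\mu,\ (1+\delta)\theta^j\mu]$. Then the segment joining the two points lies in $\mathcal N_\infty^-(1-\gamma)$, where $\gamma=\frac{1-\delta}{1+\delta}\psi(\theta)$.*

**Proof.** For $X,S\succ0$ and $a\ge0$, taking a Schur complement gives

$$\lambda_{\min}(XS)\ge a^2\iff\begin{pmatrix}X&aI\\ aI&S\end{pmatrix}\succeq0 .$$

The condition on the right is convex in $(X,S,a)$. At the point of the segment with parameter $\alpha$, we therefore have

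$$\lambda_{\min}(XS)\ge(1-\delta)\mu(1-\alpha+\alpha\sqrt\theta)^2.$$

Since the gap is affine, $\mu_g\le(1+\delta)\mu(1-\alpha+\alpha\theta)$ at that point. Lemma 3.1 completes the proof. ∎

For the lower bounds, let $n\ge3$ and consider the dual problem

$$(\mathcal E_n)\quad\max\left\{-y_2:\ S=\begin{pmatrix}1&y_1\\ y_1&y_2\end{pmatrix}\oplus y_1I_{n-2}\succeq0\right\}.$$

Its primal is

$$\min\Big\{X_{11}:\ X_{22}=1,\ \ 2X_{12}+\sum_{i\ge3}X_{ii}=0,\ \ X\succeq0\Big\}.$$

Both are strictly feasible.

**Theorem 3.3** *Let $\sigma\in(0,1)$, and consider a polygonal path in the set $\mathcal F^0$ of $(\mathcal E_n)$. Suppose that, at each of its points, the $n-2$ smallest eigenvalues of $XS$ sum to at least $\sigma\operatorname{Tr}(XS)$. If the path reduces the gap from $g_0$ to at most $\epsilon$, then it has at least*

$$\frac{1}{\rho(\sigma)}\log\frac{\sigma g_0}{\epsilon}$$

*segments.*

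**Proof.** Put $x=-X_{12}>0$. The gap is $g=X_{11}+y_2$. Positive semidefiniteness gives $X_{11}\ge x^2$ and $y_2\ge y_1^2$.

The last $n-2$ diagonal entries of $S^{1/2}XS^{1/2}$ sum to $2xy_1$. The trace of a principal submatrix of order $n-2$ is at least the sum of the $n-2$ smallest eigenvalues. Hence $2xy_1\ge\sigma g$. The positive affine function $u=(x+y_1)/\sqrt2$ therefore satisfies

$$\sigma g\le 2xy_1\le u^2\le x^2+y_1^2\le g\tag{3.1}$$

along the whole path.

Take a segment on which $u$ decreases from $u_0$ to $u_1$, and put $\theta=u_1^2/u_0^2$. Since $u$ and $g$ are affine, (3.1) gives, for every $\alpha\in[0,1]$,

$$u_0^2(1-\alpha+\alpha\sqrt\theta)^2\ \ge\ \sigma g(\alpha)\ \ge\ \sigma u_0^2(1-\alpha+\alpha\theta).$$

By Lemma 3.1, one segment decreases $\log u^2$ by at most $\rho(\sigma)$. By (3.1), we have $u^2\ge\sigma g_0$ at the start and $u^2\le\epsilon$ at the end. ∎

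**Corollary 3.4** *Consider a polygonal path for $(\mathcal E_n)$ that reduces the gap from $g_0$ to at most $\epsilon$.*

*(i) Let $\Gamma\ge1$ and $n\ge4\Gamma$. If $\lambda_{\max}(XS)\le\Gamma\mu_g$ along the path, then it has at least $\frac15\sqrt{\frac n{2\Gamma}}\log\frac{g_0}{2\epsilon}$ segments. In particular, for $n\ge8$, a path in $\mathcal N_F(\beta)$ has at least $\frac{\sqrt n}{10}\log\frac{g_0}{2\epsilon}$ segments.*

*(ii) If the path lies in $\mathcal N(\tau_1,\tau_2,\eta)$ and*

$$\sigma_n:=\tau_1\Big(1-\frac2n\Big)-\frac{\eta(\tau_1-\tau_2)}{\sqrt n}>0,$$

*then it has at least $\log(\sigma_ng_0/\epsilon)/\rho(\sigma_n)$ segments.*

**Proof.** For (i), take $\sigma=1-2\Gamma/n\ge\frac12$. Since $\operatorname{artanh}s\le\frac54s$ on $[0,1/\sqrt2]$, we have $\rho(\sigma)\le5\sqrt{2\Gamma/n}$. In $\mathcal N_F(\beta)$ we may take $\Gamma=2$.

For (ii), the Cauchy–Schwarz inequality gives

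$$\sum_i\big(\tau_1\mu_g-\lambda_i(XS)\big)^+\le\sqrt n\,\eta(\tau_1-\tau_2)\mu_g.$$

Thus any $n-2$ eigenvalues sum to at least $\sigma_n n\mu_g$. ∎

Part (i) uses only an upper bound on the eigenvalues of $XS$. The large neighborhoods impose no such bound independent of $n$, and this is the source of their advantage.

## 4 Search Direction

To use Proposition 3.2, we must get from $y(\mu)$ to $y(\theta\mu)$ without taking $\sqrt\nu$ short steps. Suppose that an earlier step from $\bar z$ to $\bar z^+$ reduced the barrier parameter by the same factor $\theta$. We store

$$w=R(\bar z)(\bar z^+-\bar z),$$

and at the current point $z$ we predict

$$\hat z=z+R(z)^{-1}w.\tag{4.1}$$

Equivalently, we solve the Newton equation at $z$ with the right-hand side $R(z)^Tw$. Once $R(z)$ is known, this costs one triangular solve.

We use steps of several lengths. Choose

$$0<\theta<1,\qquad 0<\omega\le\frac{\theta}{2000\,m\nu^2},\tag{4.2}$$

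and for each level $\ell=0,1,\dots$ put $\theta_\ell=\theta^{2^\ell}$ and $\omega_\ell=\omega^{2^\ell}$. Every pair $(\theta_\ell,\omega_\ell)$ again satisfies (4.2). Each level has its own stored vector $w_\ell$, which is initially zero.

---

**Procedure** $\operatorname{Step}(\ell,z,\mu)$

**Input:** a point $z$ with $\delta(z,\mu)\le\omega_\ell^2/2$.

1. Set $\hat z=z+R(z)^{-1}w_\ell$.
2. If $\delta(\hat z,\theta_\ell\mu)\le\omega_\ell/2$, the call is *accepted*. Otherwise it is *rejected*, and $\hat z$ is recomputed:
   - if $\ell=0$, use the short steps of Lemma A.2(iii), starting from $z$, to find $\hat z$ with $\delta(\hat z,\theta\mu)\le\omega/2$;
   - if $\ell\ge1$, set $z'=\operatorname{Step}(\ell-1,z,\mu)$ and then $\hat z=\operatorname{Step}(\ell-1,z',\theta_{\ell-1}\mu)$.
3. Set $z^+=\operatorname{Newt}(\hat z,\theta_\ell\mu)$ and $w_\ell=R(z)(z^+-z)$. Return $z^+$.

---

Both algorithms receive $\epsilon>0$ and a pair $(z,\mu)$ with $\mu=\mu_0$ and $\delta(z,\mu_0)\le1/8$. They first apply Newton steps until $\delta(z,\mu_0)\le\omega^2/2$.

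---

**Algorithm 1** Large neighborhood method for SDO

**Parameters:** $\theta\in(0,1)$ with $\log\frac1\theta<\rho(\tau_1)$, and $\omega=\min\{\theta/(2000mn^2),\ \psi(\theta)-\tau_1\}$.

Record the vertex $(X,z,S)$ given by (2.2).

**while** $2n\mu>\epsilon$ **do**

1. Set $z:=\operatorname{Step}(0,z,\mu)$ and $\mu:=\theta\mu$.
2. Record the vertex $(X,z,S)$ given by (2.2).

**end while**

---

**Algorithm 2** Recursive method for problem $(\mathcal B)$

**Parameters:** $\theta=1/(2000m\nu^2)$ and $\omega=\theta^2$. Set $\ell=0$.

**while** $2\nu\mu>\epsilon$ **do**

1. Set $z:=\operatorname{Step}(\ell,z,\mu)$ and $\mu:=\theta_\ell\mu$.
2. Set $z:=\operatorname{Newt}(z,\mu)$ and $\ell:=\ell+1$.

**end while**

---

We make three remarks. First, the algorithms use only $m$, $\nu$ and the first two derivatives of the barrier; tameness enters only the analysis. Second, an accepted call solves two Newton systems, at $z$ and at $\hat z$. A rejected call solves three, apart from its recursive calls or short steps. Third, by Lemma A.2(iii), the short steps of a rejected call at level zero cost

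$$B=O\Big(\sqrt\nu\log\frac1\theta+\log\log\frac1\omega\Big)\tag{4.3}$$

Newton systems. The same bound covers the initial centering.

## 5 Complexity Analysis

We first bound the exact step in Cholesky coordinates. We then charge every rejection to a variation of this scaled step, and bound the total variation. Assumption A is in force throughout.

### 5.1 Scaling Procedure

For $\vartheta\in(0,1)$ and $\mu>0$, define the *scaled step*

$$v_\vartheta(\mu)=R(y(\mu))\big(y(\vartheta\mu)-y(\mu)\big).$$

It is continuously differentiable in $\mu$, because $F$ is of class $C^3$.

**Lemma 5.1** *Let $y=y(\mu)$ and $y^+=y(\vartheta\mu)$. Then, for all $d\in\mathbb R^m$,*

$$\|v_\vartheta(\mu)\|\le4\nu,\qquad\|d\|_y\le4\nu\|d\|_{y^+},\qquad\|d\|_{y^+}\le\frac{5\nu}\vartheta\|d\|_y .$$

**Proof.** We first show that, for $x\in\operatorname{int}Q$ and $z\in Q$,

$$\|z-x\|_x\le4\nu-\nabla F(x)^T(z-x).\tag{5.1}$$

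Put $r=\|z-x\|_x$, and let $x'$ be the midpoint of $x$ and $z$. Parts (b) and (c) of Theorem A.1 give

$$\big(\nabla F(x')-\nabla F(x)\big)^T(z-x)\ge\frac{r^2}{2+r}\ge r-2,\qquad\nabla F(x')^T(z-x)\le2\nu .$$

Since $\nu\ge1$, inequality (5.1) follows.

The function $c^Ty(\mu)$ is increasing, with derivative $c^TH^{-1}c/\mu^2$. Together with (2.1) and Theorem A.1(c), this gives

$$0\le\nabla F(y)^T(y^+-y)=\frac{c^T(y-y^+)}\mu\le\nu.\tag{5.2}$$

The first claim now follows from (5.1) with $x=y$ and $z=y^+$.

If $\|d\|_{y^+}=1$, then $y^+\pm d\in Q$. Apply (5.1) with $x=y$ to both points and add. By the triangle inequality and (5.2),

$$2\|d\|_y\le8\nu-2\nabla F(y)^T(y^+-y)\le8\nu.$$

If $\|d\|_y=1$, then $y\pm d\in Q$. The same argument with $x=y^+$ gives

$$2\|d\|_{y^+}\le8\nu+\frac{2c^T(y-y^+)}{\vartheta\mu}\le8\nu+\frac{2\nu}\vartheta\le\frac{10\nu}{\vartheta}.\qquad∎$$

The next lemma shows that the Cholesky coordinates are stable, however ill-conditioned the Hessian is.

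**Lemma 5.2** *If $r=\|z-y\|_y\le1/(4\sqrt m)$, then*

$$\|R(z)R(y)^{-1}-I\|\le4\sqrt m\,r\qquad\text{and}\qquad\|R(y)R(z)^{-1}-I\|\le4\sqrt m\,r .$$

**Proof.** For $s\in[0,1]$, let $H_s$ and $R_s$ be the values of $H$ and $R$ at $y+s(z-y)$. The matrix $W_s=\dot R_sR_s^{-1}$ is upper triangular, and

$$W_s+W_s^T=R_s^{-T}\dot H_sR_s^{-1}.$$

By Theorem A.1(a), the right-hand side has operator norm at most $2r/(1-r)$. Triangularity gives $\|W_s+W_s^T\|_F^2\ge2\|W_s\|_F^2$. Hence

$$\|W_s\|\le\frac{\sqrt{2m}\,r}{1-r}\le2\sqrt m\,r.$$

The matrix $U_s=R_sR_0^{-1}$ satisfies $\dot U_s=W_sU_s$, and its inverse satisfies $\frac d{ds}U_s^{-1}=-U_s^{-1}W_s$. By Gronwall's inequality, both $U_1$ and $U_1^{-1}$ are within $e^{2\sqrt mr}-1\le4\sqrt m\,r$ of $I$. ∎

### 5.2 Technical Results

**Lemma 5.3** *Every call made by either algorithm satisfies its input condition and returns a point with $\delta(z^+,\theta_\ell\mu)\le\omega_\ell^2/2$.*

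**Proof.** We show by induction on $\ell$ that a valid input gives the stated output. After line 2 we have $\delta(\hat z,\theta_\ell\mu)\le\omega_\ell/2$. This holds by construction if the call is accepted or if $\ell=0$. Otherwise it follows from the induction hypothesis, applied to the two recursive calls in turn, because $\omega_\ell^2/2\le\omega_{\ell-1}^2/2=\omega_\ell/2$. Lemma A.2(i) then gives the bound for $z^+$.

In Algorithm 1, each output is a valid next input. In Algorithm 2, the additional Newton step reduces the proximity to at most $\omega_\ell^4/2=\omega_{\ell+1}^2/2$. ∎

The following proposition is the main step of the analysis.

**Proposition 5.4** *Consider two successive calls at level $\ell$, with barrier parameters $\bar\mu$ and $\mu$. If*

$$\|v_{\theta_\ell}(\mu)-v_{\theta_\ell}(\bar\mu)\|\le\omega_\ell^2,$$

*then the second call is accepted.*

**Proof.** Put $s=\omega_\ell^2$ and $v=v_{\theta_\ell}$. Let $\bar z$ and $\bar z^+$ be the input and output of the first call, and let $z$ be the input of the second. Let $\bar y,\bar y^+,y,y^+$ be the central points for $\bar\mu,\theta_\ell\bar\mu,\mu,\theta_\ell\mu$. By Lemmas 5.3 and A.2(i),

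$$\|\bar z-\bar y\|_{\bar y}\le s,\qquad\|\bar z^+-\bar y^+\|_{\bar y^+}\le s,\qquad\|z-y\|_y\le s .$$

By (4.2), we have $ms\le1/25$.

Put $a=R(\bar y)(\bar z^+-\bar z)$. Lemma 5.1 gives

$$\|a-v(\bar\mu)\|\le s+4\nu s\le5\nu s,\qquad \|a\|\le5\nu.$$

The stored vector is $w_\ell=R(\bar z)R(\bar y)^{-1}a$. By Lemma 5.2,

$$\|w_\ell-v(\bar\mu)\|\le20\sqrt m\,\nu s+5\nu s\le25m\nu s,\qquad\|w_\ell\|\le5\nu .$$

For the prediction $\hat z=z+R(z)^{-1}w_\ell$, we have the identity

$$R(y)(\hat z-y^+)=R(y)(z-y)+\big(R(y)R(z)^{-1}-I\big)w_\ell+\big(w_\ell-v(\bar\mu)\big)+\big(v(\bar\mu)-v(\mu)\big).$$

The four terms have norms at most $s$, $20m\nu s$, $25m\nu s$ and $s$. Hence $\|\hat z-y^+\|_y\le50m\nu s$. By Lemma 5.1 and (4.2),

$$\|\hat z-y^+\|_{y^+}\le\frac{250\,m\nu^2\omega_\ell^2}{\theta_\ell}\le\frac{\omega_\ell}8 .$$

Lemma A.2(ii) gives $\delta(\hat z,\theta_\ell\mu)\le\omega_\ell/4$, so the call is accepted. ∎

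Let $r_\ell$ be the number of rejected calls at level $\ell$, and define

$$V=\sup_{0<\vartheta<1}\int_0^\infty\|v_\vartheta'(\mu)\|\,d\mu .$$

Successive calls at level $\ell$ satisfy $\mu\le\theta_\ell\bar\mu$, and the corresponding intervals $[\mu,\bar\mu]$ have disjoint interiors. Allowing for the first call, Proposition 5.4 yields

$$r_\ell\le1+V/\omega_\ell^2.\tag{5.3}$$

It remains to control the variation.

**Lemma 5.5** *In a tame family, $V$ is bounded by a constant $\bar V$ that depends only on the family.*

**Proof.** The Hessian, its Cholesky factor and the solution of (2.1) are given by first-order formulas in $\nabla F_\pi$ and $c_\pi$. Thus $v_\vartheta(\mu)$ and its derivative in $\mu$ are definable functions of $(\pi,\vartheta,\mu)$.

For each coordinate, consider the two sets of $\mu$ on which its derivative is positive and negative, respectively. By Theorem B.1(b), each set has at most $K$ components, with $K$ independent of $(\pi,\vartheta)$. On each component the coordinate is monotone, so by Lemma 5.1 it varies by at most $8\nu$. Hence $V\le16Km\nu$. ∎

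For SDO the constant can be made explicit.

**Lemma 5.6** *For problem $(\mathcal D)$, we have $V\le32m^2n^{2m+2}$.*

**Proof.** Let $p(y)=\det S(y)$, a polynomial of degree at most $n$. The points $y=y(\mu)$ and $y^+=y(\vartheta\mu)$ satisfy

$$p(y)c=\mu\nabla p(y),\qquad p(y^+)c=\vartheta\mu\nabla p(y^+).\tag{5.4}$$

These are $2m$ equations of degree at most $n$ in $(\mu,y,y^+)$. At the central points, their Jacobian with respect to $(y,y^+)$ is the nonsingular matrix $\mu p(y)H(y)\oplus\vartheta\mu p(y^+)H(y^+)$.

Write $H=G/p^2$, where $G=\nabla p\nabla p^T-p\nabla^2p$ has entries of degree at most $2n-2$. Let $D_i$ be the $i$th leading principal minor of $G$, with $D_0=1$. For $j\ge i$, let $D_{ij}$ be the minor of $G$ with rows $1,\dots,i$ and columns $1,\dots,i-1,j$. The entries of the Cholesky factor are

$$R_{ij}=\frac{D_{ij}}{p\sqrt{D_{i-1}D_i}}.$$

Let $f$ be the $i$th coordinate of $v_\vartheta$. If $f(\mu)=a$, then

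$$\Big(\sum_{j\ge i}D_{ij}(y)(y_j^+-y_j)\Big)^2-a^2p(y)^2D_{i-1}(y)D_i(y)=0.\tag{5.5}$$

This equation has degree at most $4mn$. Along the central path, its left-hand side is a positive function times $f^2-a^2$.

Suppose that $a\ne0$ is a regular value of $f$. Then every solution of $f(\mu)=a$ gives a nonsingular solution of the square system (5.4)–(5.5). By Bézout's theorem, there are at most $4mn^{2m+1}$ such solutions.

Almost every $a$ is a regular value, by Sard's theorem. The variation of $f$ equals the integral over $a$ of the number of solutions of $f=a$. Since $|f|\le4n$, this variation is at most $32mn^{2m+2}$. Summing over the $m$ coordinates proves the lemma. ∎

In the polynomially tame case, (5.3) can be replaced by a bound that does not depend on the level.

**Lemma 5.7** *For Algorithm 2 on a polynomially tame family, there is a constant $C_1$, depending only on the family, such that $r_\ell\le C_1$ for all $\ell$.*

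**Proof.** We measure subsets of $(0,\infty)$ by $d\mu/\mu$, so that an interval $(a,b)$ has length $\log(b/a)$. Put $g(\mu)=\|\mu v_\vartheta'(\mu)\|$. For $0<s\le1/2$, let

$$E_s=\{\mu:\ g(\mu)>s\}.$$

These open sets form a definable family with parameters $(\pi,\vartheta,s)$. Hence each has at most $K$ components, where $K$ depends only on the family.

By Lemma 5.5, every component $(a,b)$ has length at most $\bar V/s$. Let $\phi(s)$ be the supremum of $b/a$ over all components and all $(\pi,\vartheta)$, with $\phi(s)=1$ if there are none. Then $\phi$ is finite, nonincreasing and definable. Polynomial boundedness gives a constant $M$ such that $\phi(s)\le s^{-M}$ on $(0,1/2]$. Therefore every component of $E_s$ has length at most $M\log\frac1s$.

Integrating over level sets, we bound the variation of $v_\vartheta$ outside $E_s$:

$$\int_{\{g\le s\}}g\,\frac{d\mu}\mu\le\int_0^sKM\log\frac1t\,dt=KMs\Big(1+\log\frac1s\Big).\tag{5.6}$$

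Take $\vartheta=\theta_\ell$ and $s=\theta_\ell^5$. There is an $\ell_0$, depending only on the family, such that the right-hand side of (5.6) is at most $\theta_\ell^4=\omega_\ell^2$ for all $\ell\ge\ell_0$.

Let $\ell\ge\ell_0$. By Proposition 5.4, if a call at level $\ell$ other than the first is rejected, then its interval $[\mu,\bar\mu]$ meets $E_s$. These intervals have disjoint interiors and length at least $\log\frac1{\theta_\ell}$. A component of $E_s$ has length at most $5M\log\frac1{\theta_\ell}$, so it meets at most $5M+2$ of them. Thus

$$r_\ell\le1+K(5M+2).$$

For the finitely many levels $\ell<\ell_0$, we use (5.3) and Lemma 5.5. ∎

### 5.3 Asymptotic Complexity

We can now prove the main results. Recall that $L=\log(2\nu\mu_0/\epsilon)$, with $\nu=n$ for SDO. We assume that $L\ge2$.

**Theorem 5.8** *Let $(\mathcal P)$ and $(\mathcal D)$ satisfy the assumptions of Section 2, and start Algorithm 1 with $\delta(z,\mu_0)\le1/8$. The algorithm stops after*

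$$k=\left\lceil\frac{L}{\log(1/\theta)}\right\rceil$$

*iterations with $\operatorname{Tr}(XS)\le\epsilon$. The polygonal path through its vertices lies in $\mathcal N_\infty^-(1-\tau_1)\subseteq\mathcal N(\tau_1,\tau_2,\eta)$. The number of Newton systems is at most*

$$2k+O\Big(\sqrt n\,\min\{k,\ m^4n^{2m+6}\}\Big),$$

*where the implied constant depends only on $\theta$ and $\tau_1$.*

**Proof.** Lemma 3.1 gives $\psi(\theta)>\tau_1$, so $\omega>0$. Put $\delta=\omega^2/2$. By Lemma 5.3 and (2.3), each vertex belongs to $\mathcal F^0$, and the eigenvalues of its matrix $XS$ lie between $(1-\delta)\mu$ and $(1+\delta)\mu$. This gives the final gap. The iteration count follows from the stopping rule. Since

$$\frac{1-\delta}{1+\delta}\,\psi(\theta)\ge\psi(\theta)-\omega^2\ge\tau_1,$$

Proposition 3.2 places every segment in $\mathcal N_\infty^-(1-\tau_1)$.

We have $1/\omega=O(mn^2)$. By (5.3) and Lemma 5.6, $r_0=O(m^4n^{2m+6})$, and trivially $r_0\le k$. Since $m\le n(n+1)/2$, equation (4.3) gives $B=O(\sqrt n)$. The total number of Newton systems is $2k+O((r_0+1)B)$. ∎

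**Corollary 5.9** *Fix $\tau_1,\tau_2,\eta$ and $\beta$, and put $\kappa^*=1/(4\operatorname{artanh}\sqrt{1-\tau_1})$.*

*(i) For every $\kappa>\kappa^*$, Algorithm 1 with $\theta=e^{-1/\kappa}$ produces a path in $\mathcal N(\tau_1,\tau_2,\eta)$ with at most $\kappa L+1$ segments, on every problem covered by Theorem 5.8.*

*(ii) For every $\kappa<\kappa^*$ and all sufficiently large $n$, a path in $\mathcal N(\tau_1,\tau_2,\eta)$ for $(\mathcal E_n)$ from a fixed starting point needs more than $\kappa\log\frac1\epsilon$ segments when $\epsilon$ is sufficiently small.*

*(iii) For $n\ge8$, a path in $\mathcal N_F(\beta)$ for $(\mathcal E_n)$ from a fixed starting point needs at least $(\frac{\sqrt n}{10}-o(1))\log\frac1\epsilon$ segments as $\epsilon\to0$.*

**Proof.** Part (i) is Theorem 5.8. Parts (ii) and (iii) follow from Corollary 3.4, since $\sigma_n\to\tau_1$. ∎

On $(\mathcal E_n)$ itself, the separation does not require a high precision. Let $D=\operatorname{diag}(a,a^2)$ with $a>0$. Then $F(Dy)=F(y)-n\log a$, which implies $y(a^2\mu)=Dy(\mu)$ and $R(Dy)=R(y)D^{-1}$. Hence $v_\vartheta$ is constant and $V=0$. Algorithm 1 therefore solves only $O(L+\sqrt n)$ Newton systems on this problem.

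By Corollary 3.4(ii), a method whose segments stay in the large neighborhood cannot converge superlinearly on all problems. Algorithm 2 drops this restriction. An *iteration* of Algorithm 2 is a call of $\operatorname{Step}$ that makes no recursive call. Let $z^k$ be the output of the $k$th iteration, and let $\mu_k$ be the barrier parameter of that output.

**Theorem 5.10** *Let problem $(\mathcal B)$ satisfy Assumption A, and start Algorithm 2 with $\delta(z,\mu_0)\le1/8$. The algorithm returns an interior point with $c^Tz-c^*\le\epsilon$. Let $N$ be the number of Newton systems that it solves.*

*(i) For every barrier, $N=O\big(\sqrt\nu\,(L+\log2m\nu)\big)$, with an absolute implied constant.*

*(ii) For every tame family there is an $L_0$ such that, for all its members and all $L\ge L_0$,*

$$N\le\frac{300\,L}{\log L}.$$

*(iii) For every polynomially tame family there is a constant $C_2$ such that $N\le C_2\log L$ for all its members and all $L\ge2$.*

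*(iv) Suppose that the problem is tame and the stopping test is omitted. Then the first $k$ iterations solve at most $10k+C_3$ Newton systems, with $C_3$ independent of $k$, and*

$$\lim_{k\to\infty}\frac{c^Tz^{k+1}-c^*}{c^Tz^k-c^*}=0 .$$

**Proof.** The final accuracy follows from Lemmas 5.3 and A.2(i).

Put $h=\log\frac1\theta$, and let $J$ be the last level used by the main loop. The algorithm reduces $\mu$ by the factor $\theta^U$, where $U=2^{J+1}-1$. It did not stop one round earlier, so $(2^J-1)h<L$. Hence

$$U<2L/h+1,\qquad J+1=O(\log L).$$

Let $a_\ell$ be the number of calls at level $\ell$. These calls cover nonoverlapping ranges of $\mu$, and all but at most one of them are made by a rejected call at level $\ell+1$. Therefore

$$a_\ell\le U/2^\ell,\qquad a_\ell\le1+2r_{\ell+1}.\tag{5.7}$$

By the remarks in Section 4,

$$N\le3\sum_{\ell=0}^Ja_\ell+(J+1)+(r_0+1)B,\qquad B=O(\sqrt\nu\,h).\tag{5.8}$$

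*Proof of (i).* The first inequality in (5.7) gives $\sum_\ell a_\ell\le2U$ and $r_0\le U$. Thus $N=O(UB)=O(\sqrt\nu\,(L+h))$.

*Proof of (ii).* Let $L\ge\theta^{-8}$, and let $j$ be the largest integer with $2^jh\le\frac18\log L$. Then

$$2^jh>\tfrac1{16}\log L,\qquad \omega_j^{-2}=\theta_j^{-4}\le\sqrt L,\qquad U\le 3L/h.$$

For the levels $\ell\ge j$, the first inequality in (5.7) gives

$$\sum_{\ell\ge j}a_\ell\le\frac{2U}{2^j}\le\frac{96L}{\log L}.$$

For the lower levels, the second inequality, together with (5.3) and Lemma 5.5, gives

$$\sum_{\ell<j}a_\ell\le j\big(3+2\bar V\sqrt L\big).$$

Also $j=O(\log\log L)$ and $r_0\le1+\bar V\theta^{-4}$. Substituting into (5.8), we obtain

$$N\le\frac{288L}{\log L}+o\Big(\frac L{\log L}\Big),$$

uniformly over the family.

*Proof of (iii).* Lemma 5.7 gives $r_0\le C_1$ and $a_\ell\le1+2C_1$ for all $\ell$. The claim follows from (5.8).

*Proof of (iv).* By (5.3), (5.7) and Lemma 5.5, each level is called only finitely often, even in an infinite run. The level of the $k$th iteration therefore tends to infinity, and $\mu_{k+1}/\mu_k\to0$.

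We next compare the error with $\mu_k$. Lemma A.2(i) gives $c^Tz^k-c^*\le2\nu\mu_k$. Thus the points $z^k$ are bounded and their limit points are optimal. Since $c\ne0$, these limit points lie on the boundary of $Q$, so $F(z^k)\to\infty$.

By Theorem A.1(d), $F$ is bounded above on the set where $\|\nabla F(z)\|_z^*\le\frac12$. Hence $\|\nabla F(z^k)\|_{z^k}^*>\frac12$ for large $k$. The unit ball of the local norm around $z^k$ is contained in $Q$, so for these $k$,

$$c^Tz^k-c^*\ge\|c\|_{z^k}^*\ge\mu_k\Big(\|\nabla F(z^k)\|_{z^k}^*-\delta(z^k,\mu_k)\Big)\ge\frac{\mu_k}4 .$$

The ratio of successive errors is therefore eventually at most $8\nu\mu_{k+1}/\mu_k$, which tends to zero.

Finally, consider the moment when the $k$th iteration ends. The completed calls form full binary trees with $k$ leaves in total, so there are fewer than $2k$ of them. Every round of the main loop contains an iteration, so the level of the current round is less than $k$. Hence fewer than $k$ calls are unfinished.

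All these calls solve at most $9k$ Newton systems, apart from short steps. The main loop adds at most $k$. The short steps and the initial centering add at most $(r_0+1)B$, which is bounded independently of $k$ by (5.3). ∎

## 6 Conclusions and Further Works

We have determined how the worst-case number of straight steps in SDO depends on the neighborhood as $\epsilon\to0$. The small neighborhood requires order $\sqrt n\log\frac1\epsilon$ steps. In the large neighborhood of Li and Terlaky, $O(\log\frac1\epsilon)$ steps suffice, and all but boundedly many of them cost two Newton systems. Applied recursively, the same direction gives a polynomial and superlinearly convergent method for every tame barrier.

Several questions remain. The additive term in Theorem 5.8 is polynomial in $n$ only for fixed $m$, and our constants for general tame families are not explicit. It would be useful to identify classes of problems for which the variation $V$ is polynomially bounded. We do not know whether the bound $O(L/\log L)$ can be improved to $O(\log L)$ for the exponential cone. Finally, the tolerances in (4.2) were chosen to simplify the proofs, and we have not studied the direction (4.1) in floating point arithmetic.

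## APPENDIX

## A Some Properties of Self-Concordant Barriers

**Theorem A.1** *Let Assumption A hold, and let $y\in\operatorname{int}Q$.*

*(a) If $r=\|z-y\|_y<1$, then $z\in\operatorname{int}Q$ and $(1-r)^2H(y)\preceq H(z)\preceq(1-r)^{-2}H(y)$. The derivative of $H$ at $y$ in a direction $d$ lies between $-2\|d\|_yH(y)$ and $2\|d\|_yH(y)$.*

*(b) For $z\in\operatorname{int}Q$ and $r=\|z-y\|_y$, we have $(\nabla F(z)-\nabla F(y))^T(z-y)\ge r^2/(1+r)$.*

*(c) We have $\|\nabla F(y)\|_y^*\le\sqrt\nu$, and $\nabla F(y)^T(z-y)\le\nu$ for all $z\in Q$.*

*(d) Let $f$ be $F$ plus a linear function, and suppose that $\delta=\|\nabla f(y)\|_y^*<1$. Then $f$ has a unique minimizer $y^*$, and*

$$\|y-y^*\|_y\le\frac\delta{1-\delta},\qquad f(y)-f(y^*)\le-\delta-\log(1-\delta).$$

*After a full Newton step, the new value of $\delta$ is at most $\delta^2/(1-\delta)^2$.*

**Proof.** See Nesterov [16, Sections 4.1 and 4.2]. ∎

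**Lemma A.2**

*(i) If $\delta=\delta(z,\mu)\le1/4$, then*

$$\delta(\operatorname{Newt}(z,\mu),\mu)\le2\delta^2,\qquad\|z-y(\mu)\|_{y(\mu)}\le2\delta,\qquad c^Tz-c^*\le2\nu\mu.$$

*(ii) If $r=\|z-y(\mu)\|_{y(\mu)}\le1/4$, then $\delta(z,\mu)\le2r$.*

*(iii) Let $\delta(z,\mu)\le1/8$, $0<\theta\le1$ and $0<\xi\le1/8$. A point $\hat z$ with $\delta(\hat z,\theta\mu)\le\xi$ can be found with $O(\sqrt\nu\log\frac1\theta+\log\log\frac1\xi)$ Newton systems.*

**Proof.** (i) The first bound follows from Theorem A.1(d). Parts (d) and (a) give $\|z-y(\mu)\|_{y(\mu)}\le\delta/(1-2\delta)\le2\delta$. Part (c) and (2.1) give $c^Ty(\mu)-c^*\le\nu\mu$ and $c^T(z-y(\mu))\le2\delta\sqrt\nu\,\mu$.

(ii) Integrating the Hessian bound in (a) gives $\|\nabla F(z)-\nabla F(y(\mu))\|_{y(\mu)}^*\le r/(1-r)$. Passing to the norm at $z$, we get $\delta(z,\mu)\le r/(1-r)^2\le2r$.

(iii) If $1\le\mu/\mu'\le1+1/(9\sqrt\nu)$, then

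$$\delta(z,\mu')\le\frac\mu{\mu'}\,\delta(z,\mu)+\Big(\frac\mu{\mu'}-1\Big)\sqrt\nu\le\frac{10}{72}+\frac19=\frac14 .$$

One Newton step restores the proximity $1/8$. We repeat this until the parameter equals $\theta\mu$, and then apply the quadratic bound in (i). ∎

## B Some Properties of O-minimal Structures

A *structure* on the real field is a collection of subsets of the spaces $\mathbb R^k$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. A function is definable if its graph is.

The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. It is *polynomially bounded* if, for every definable $f:(a,\infty)\to\mathbb R$, there is an $M$ such that $|f(t)|\le t^M$ for all large $t$.

**Theorem B.1**

*(a) In any structure, a set given by a first-order formula in definable sets is definable. In particular, derivatives and finite-valued suprema of definable families of functions are definable.*

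*(b) In an o-minimal structure, let $E\subset\mathbb R^{k}\times\mathbb R$ be definable. Then the number of connected components of $\{t:(\pi,t)\in E\}$ is bounded independently of $\pi$.*

*(c) The semialgebraic sets form a polynomially bounded o-minimal structure. So does the structure generated by the functions $t\mapsto t^a$ on $(0,\infty)$, $a\in\mathbb R$. The structure generated by the exponential function is o-minimal.*

**Proof.** For (a), (b) and the semialgebraic case, see van den Dries [22]. For power functions see Miller [13], and for the exponential function see Wilkie [23]. ∎
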